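# Provable Sufficiency of Real Parameterizations for Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Real diagonal state space models (SSMs) need exponentially large parameters for tasks that complex ones perform easily, such as delaying the input. Nevertheless, selective architectures such as Mamba work well with real parameters. Ran-Milo et al. (2024) hypothesized that selectivity gives real SSMs the benefits of complex ones when the input is rich in frequency content. We formalize and prove this hypothesis, and show that it requires depth. Firstly, we prove that it fails for a single selective layer, which needs exponential size even on white noise. Secondly, we prove that if a quantized input excites any one band of frequencies, then four real layers approximate any complex SSM, selective or not. Their dimension is linear in that of the complex SSM, their magnitude is polynomial in its memory, and the guarantee holds at every time of an infinite sequence. Thirdly, on random data two layers suffice with high probability. This covers every ergodic finite-alphabet source of positive entropy, every stationary Gaussian process with bounded spectral density, and every signal with added Gaussian noise. On such data, discrete or continuous, the exponential benefit of complex parameterizations is confined to a single layer.

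## 1 Introduction

*Structured state space models* (*SSMs*) process a sequence through a linear recursion whose transition matrix is typically diagonal. Whether this diagonal should be real or complex is unsettled. S4 [7] used complex numbers, Mamba [6] dropped them, and Mamba-3 [13] brought them back. Gu and Dao [6] conjectured that they help on continuous data, such as audio, and are unnecessary on discrete data, such as text.

Ran-Milo et al. [20] established a strong separation for a single linear time-invariant (LTI) SSM. To delay its input by $t$ steps, a real SSM needs dimension or parameter magnitude exponential in $t$, whereas a complex SSM needs only linear size. Their experiments showed that the gap can vanish under *selectivity*, that is, when the parameters are functions of the input. They hypothesized that a selective SSM imports frequencies from its input into its impulse response, so that real SSMs gain the benefits of complex ones on spectrally rich data. Since discrete data tend to have flatter spectra, this would explain the conjecture of Gu and Dao.

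The difficulty lies in keeping time. A real selective layer that knows its position can imitate a rotation by modulating what it writes and demodulating what it reads. On sequences of bounded length, an earlier layer can supply the position by counting. On an unbounded stream this fails, because a stable counter saturates. Indeed, a stable real network with constant input converges to a fixed point, so it has no clock of its own. The question is which inputs can provide one.

Our first contribution shows that the hypothesis is false for one layer. On white, rapidly mixing input, a real layer with arbitrary selectivity needs size exponential in $t$ to explain even half the variance of the input from $t$ steps ago (Theorem 1).

Our second and main contribution shows that the hypothesis is true with a few layers (Theorem 2). The input need only excite a single band of frequencies, which may lie anywhere and need not contain the frequencies to be produced. Four real layers of total dimension $30n+15$ then approximate any $n$-dimensional complex SSM, at all times, with magnitude polynomial in its memory. No randomness is assumed. The proof rests on an arithmetic fact: modulo one, a real leaky integrator of an integer-valued signal is an oscillator.

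Our third contribution shows that on random data two layers are enough (Theorems 3 and 4). The data may be discrete or continuous, and their spectrum may be flat or confined to low frequencies. An exponential gap between real and complex networks therefore cannot be what separates the two kinds of modality on such data.

## 2 Preliminaries

### 2.1 Notations

Time is denoted by $s\in\mathbb N$, and the input by $u(s)\in\mathbb R$, with $u(s)=0$ for $s\le0$. We write $\mathrm e(x)=\exp(2\pi i x)$ and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|_{\mathbb Z}$. The expression $a=b\pm c$ means $|a-b|\le c$. For $Q\in\mathbb N$, an input is *$Q$-digital* if its values are multiples of $1/Q$ in $[-1,1]$. This covers both tokens and quantized signals.

### 2.2 Real Selective Networks

A *selective SSM* is a recursion
$$
\mathbf x(s)=A(s)\mathbf x(s-1)+B(s)u(s)+\mathbf b(s),\qquad y(s)=\Re\big(C(s)\mathbf x(s)\big),\qquad \mathbf x(0)=\mathbf 0, \tag{1}
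$$
where $A(s)$ is diagonal. We call $A,B,\mathbf b,C$ its *gates*.

A *real network* of *depth* $L$ and *window* $\kappa$ consists of $L$ real recursions of this form. The gates of a layer at time $s$ are fixed functions of $u(s-\kappa+1),\dots,u(s)$ and of the time-$s$ states of earlier layers. The output is that of the last layer. The window models the short convolution in Mamba, and access to earlier layers models the residual stream. There is no positional encoding.

The *dimension* of the network is its total number of state coordinates. Its *magnitude* is at most $M$ if:

- every entry of every gate is bounded by $M$ and is $M$-Lipschitz in the maximum norm; and
- every transition entry has absolute value at most $1-1/M$.

Magnitude also controls precision. For inputs in $[-1,1]$ and $M\ge2$, induction over layers shows that errors of size $\zeta$ in every update move the states by at most $\zeta M^{O(L)}$, uniformly in time.

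### 2.3 Approximation of Complex SSMs

A *complex SSM of dimension $n$ and memory $t$* is a recursion (1) over $\mathbb C^n$ with $\mathbf b=\mathbf 0$, whose gates are functions of $u(s)$ satisfying
$$
A_{jj}=\rho_j\,\mathrm e(\nu_j),\quad 0\le\rho_j\le1-1/t,\quad \nu_j\in[0,1),\quad |B_j|\le1,\quad \textstyle\sum_j|C_j|\le1 .
$$
The last two conditions only fix the scale. The SSM is *non-selective* if its gates are constant, which is the setting of [20].

When $\mathbf b=\mathbf 0$ we have $y(s)=\sum_{r=0}^{s-1}\Phi_s(r)u(s-r)$, where
$$
\Phi_s(r)=\Re\big(C(s)A(s)\cdots A(s-r+1)B(s-r)\big)
$$
is the input-dependent impulse response. A real network *$\epsilon$-approximates* a complex SSM or an LTI mapping *at time $s$* if its last layer has $\mathbf b=\mathbf 0$ and the two impulse responses at time $s$ are within $\ell_1$ distance $\epsilon$. The outputs then differ by at most $\epsilon\max_{s'\le s}|u(s')|$.

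## 3 Theoretical Analysis

Throughout, $t\ge2$ is an integer, $\epsilon,\delta\in(0,1)$, and
$$
H=\lceil t\ln(4t/\epsilon)\rceil .
$$
The *target* is an arbitrary complex SSM of dimension $n$ and memory $t$. All networks we construct have nonnegative transition entries.

### 3.1 One Layer Suffers from Exponentiality

Let $(\xi(s))_{s\in\mathbb Z}$ be a stationary Markov chain with transition operator $P$. We say that it *mixes in time* $\tau\in\mathbb N$ if $\|P^\tau\varphi\|_2\le\frac12\|\varphi\|_2$ for all mean-zero $\varphi$, with norms taken under the stationary distribution. Reversibility is not required.

**Theorem 1.** *Suppose $\xi$ mixes in time $\tau$. Let $u(s)$ be a function of $\xi(s)$ that is bounded by $M$ and white, meaning $\mathbb E[u(s)u(s')]=\mathbb 1[s=s']$. Consider a real selective SSM of dimension $n$ whose gates are functions of $\xi(s)$ with entries bounded by $M$, and with $|A_{jj}|\le1-1/M$. If*
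$$
\lim_{s\to\infty}\mathbb E\big[(y(s)-u(s-t))^2\big]\le\tfrac12,
$$
*then $nM^4\ge c\,\tau^{-2}\exp(ct/\tau)$, where $c>0$ is an absolute constant.*

*Proof sketch (proof in Appendix A.1).* Correlations between output and input are governed by the operators $\varphi\mapsto P(a\varphi)$, where $a$ is a transition gate. Suppose such an operator has an approximate eigenfunction at frequency $\omega$. Since $a$ is real, doubling the phase of this function cancels the sign of $a$ and exhibits a resonance of the chain at $2\omega$. Mixing rules this out unless $\omega$ is near $0$ or $\pi$. The resulting resolvent bound makes correlations at all other frequencies exponentially small at lag $t$. ∎

For i.i.d. signs, take $\xi(s)$ to be the last $\kappa$ inputs, so that $\tau=\kappa$. A network of depth one and constant window thus needs size $\exp(\Omega(t))$, although its input contains all frequencies equally.

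### 3.2 Any Frequency Band Suffices

We formalize richness through the short-time Fourier transform. For an interval $J$ of times, let $\hat u_J(\nu)=\sum_{s\in J}u(s)\mathrm e(-\nu s)$.

**Definition 1.** Let $I\subset\mathbb R$ and $K>0$. An interval of positive times is *$(I,K)$-rich* for $u$ if, for every $\nu\in I$, it contains two intervals $J,J'$ of equal length with $|\hat u_J(\nu)-\hat u_{J'}(\nu)|\ge K$.

This condition follows from the persistent excitation commonly assumed in system identification. Suppose the empirical second-moment matrix of the length-$2N$ blocks in the interval has all eigenvalues at least $K^2/(2N)$. Testing it on the vector with entries $\mathrm e(-\nu r)$, negated on its second half, shows that the interval is rich for every $I$. For noise-like data, Fourier sums of length $N$ have size about $\sqrt N$, so one should think of rich intervals as having length polynomial in $K$.

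Theorem 2 is our main result.

**Theorem 2.** *Let $I=[\nu_*-\beta,\nu_*+\beta]$ with $\nu_*\in[0,1)$ and $\beta\in(0,\frac12]$. Let $Q,W\in\mathbb N$ and $K=32H+10/\beta$. There is a real network with*
$$
\text{depth }4,\qquad \text{window }O(1/\beta),\qquad \text{dimension }30n+15,\qquad \text{magnitude }\operatorname{poly}(t,1/\epsilon,1/\beta,Q,W)
$$
*that has the following property. On every $Q$-digital input whose intervals of length $W$ are all $(I,K)$-rich, it $\epsilon$-approximates the target at every time $s\in\mathbb N$. Moreover, the guarantee at time $s$ only requires richness within the last $\operatorname{poly}(t,1/\epsilon,1/\beta,Q,W)$ steps.*

*Proof sketch (proof in Appendix A.2).* Suppose some state changes by $O(1)$ per step but keeps covering distances much larger than $H$. Its passages through two interleaved sets of levels can reset two timers. Neither timer saturates, and at any moment one of them has run undisturbed for $H$ steps. This is enough to imitate the rotations of the target.

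To find such a state, the first layer integrates a sparse binary feature of the input. If the integral wanders, it is the required state. If it stays nearly constant, then its fractional part rotates at a small and nearly constant frequency, namely the density of the feature. Some multiple of this frequency lies in $I$. The second layer demodulates the input by that multiple and integrates, and richness forces this second integral to wander. ∎

Dimension and magnitude are the two respects in which [20] separates real from complex SSMs. Theorem 2 reduces the first gap to a constant factor and the second to a polynomial. It also covers input-dependent rotations of the kind used in Mamba-3. For fixed $\beta$ and $Q$, the window can be replaced by one more layer at a constant-factor cost in magnitude (Lemma 6).

### 3.3 Two Layers Suffice for Random Data

#### 3.3.1 Discrete Data

For a discrete source, positive entropy can replace all spectral assumptions. No mixing condition is needed.

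**Theorem 3.** *Let the input be drawn from a stationary ergodic $Q$-digital process with entropy rate $h>0$. There is $\kappa_0$, depending only on the process and $\delta$, such that for every $t$, $\epsilon$ and target there is a real network with*
$$
\text{depth }2,\quad \text{window }\kappa\le\kappa_0+O\big(h^{-1}\log\tfrac{t}{\epsilon\delta}\big),\quad \text{dimension }3n+1,\quad \text{magnitude }\operatorname{poly}(t,1/\epsilon,1/\delta,Q)
$$
*that $\epsilon$-approximates the target at each time $s\ge H+\kappa$ with probability at least $1-\delta$.*

*Proof sketch (proof in Appendix A.3).* Words of logarithmic length rarely repeat within polynomially many steps. A sparse random dictionary of such words is therefore hit often enough to keep a timer from saturating, but seldom within the last $H$ steps. ∎

By Lemma 6, depth three and window one also suffice, with a polynomial magnitude whose degree depends on the source.

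#### 3.3.2 Continuous Data

For non-selective targets, the oscillator from Theorem 2 can be used directly. This needs no window, no quantization and no selective transitions.

Let $f:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz. Set $D=\lceil16\pi t^2/\epsilon\rceil$, take an integer $N\ge D$, and set $T=6HDN$. Consider the moving average
$$
\alpha(s)=\big(1-\tfrac1T\big)\alpha(s-1)+\tfrac1Tf(u(s)),\qquad \alpha(0)=\gamma:=\tfrac{\sqrt5-1}{2}.
$$
Call a number *non-resonant* if it is at distance at least $1/N$ from every fraction with denominator smaller than $D$.

**Theorem 4.** *Suppose the target is non-selective. There is a real network of depth two, window one, dimension $4n+1$ and magnitude $O(NT+\Lambda)$, with constant transition matrices, that has the following property. On any input, it $\epsilon$-approximates the target at every time $s$ such that $\alpha(s)$ is non-resonant and $f(u(s'))\in\{0,1\}$ for all positive $s'\in(s-H,s]$.*

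*Proof sketch (proof in Appendix A.4).* Modulo one, $T\alpha$ decreases by $\alpha$ at each step. Hence $\mathrm e(-kT\alpha)$ oscillates at frequency $k\alpha$ for every integer $k$. If $\alpha$ is non-resonant, its first $N$ multiples come close to every frequency. The gates choose the right multiple as a function of $\alpha$. ∎

**Special cases.** The conditions of Theorem 4 hold for standard models of continuous data.

**Corollary 1.** *Let the input be a centered stationary Gaussian process with variance one, whose spectral density on $\mathbb R/\mathbb Z$ is at most $S$. For suitable $f$ and $N$, the network of Theorem 4 has magnitude $\operatorname{poly}(t,1/\epsilon,1/\delta,S)$, and $\epsilon$-approximates the target at each time with probability at least $1-\delta$.*

**Corollary 2.** *Let the input be an arbitrary deterministic series plus i.i.d. $\mathcal N(0,\sigma^2)$ noise. The same conclusion holds with magnitude $\operatorname{poly}(t,1/\epsilon,1/\delta,1/\sigma)$, for a network that does not depend on the series. It also holds for i.i.d. uniform signs, with magnitude $\operatorname{poly}(t,1/\epsilon,1/\delta)$.*

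*Proof sketch (proofs in Appendix A.5).* In Corollary 1, a threshold is chosen so that $\alpha$ concentrates at $\gamma$, which is far from all fractions with small denominators. In Corollary 2, $\alpha$ is too spread out to be resonant often. ∎

Corollary 1 includes a process whose spectrum is uniform on $[-\beta,\beta]$, with $S=1/(2\beta)$. Such a process has only low frequencies, yet the network extracts every frequency from it.

### 3.4 Exponentiality No Longer Impedes Learning

The hard examples of [20] include delays and random impulse responses. These are covered as well.

**Corollary 3.** *Let $\phi$ be an LTI mapping whose impulse response is supported on lags $0,\dots,t-1$ and has $\ell_1$ norm at most one. Theorems 2–4 and Corollaries 1–2 hold with $\phi$ as the target and $n=t$, provided all parameters are set for accuracy $\epsilon^2/8$ and the magnitude is multiplied by $4/\epsilon$. The network depends on $\phi$ only through a vector $\mathbf c\in\mathbb C^t$ of readout coefficients.*

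*Suppose further that the input consists of i.i.d. uniform signs or is as in Theorem 3, that $\delta=\epsilon^4/(25t^2)$, and that $s$ is a time covered by the guarantee. Then gradient descent over $\mathbf c$, started at zero with step size $1/(2t^3)$, brings $\mathbb E[(y(s)-\phi(u)(s))^2]$ to at most $3\epsilon^2$ within $\lceil16t^3/\epsilon^4\rceil$ iterations.*

*Proof sketch (proof in Appendix A.6).* A damped discrete Fourier transform approximates $\phi$ by a complex SSM. The loss is convex in $\mathbf c$, and is small at a point of polynomial norm. ∎

Together with Theorem 1, this gives an exact depth threshold. Delaying i.i.d. signs with a constant window requires exponential size at depth one, and polynomial size at depth two.

## 4 Related Work

The closest work is [20], which poses the hypothesis studied here. Its lower bounds, like the earlier conditioning analysis of Orvieto et al. [17], concern non-selective recursions. Theorem 1 extends the exponential barrier to selective layers and to average-case error. To our knowledge, Theorems 2–4 are the first to show that stable real networks match complex SSMs with linear dimension and polynomial magnitude, uniformly in sequence length.

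Cirone et al. [1] characterize the expressiveness of selective SSMs on bounded time intervals. Huang et al. [9] show that a selective layer with positional information represents wavelet projections. Another line of work proves limitations of real or diagonal SSMs on state-tracking tasks such as parity [5, 22, 23]. Those tasks need memory that never fades, so they do not conflict with our results. Liang and Song [14] study the role of rotations in Mamba-3 empirically.

Several ingredients of our proofs are borrowed. Moving rotations into the input and output matrices is the idea of rotary embeddings [24], used with data-dependent angles in [13]. There the accumulated angle is supplied by the architecture, whereas here stable real layers must produce it. The fact that bounded ergodic sums of an indicator yield an eigenfunction is classical [3, 8, 19], and a similar circle rotation underlies sigma-delta modulation [4]. Lemma 3 uses a quantitative, leaky form of this fact. Lemma 2 is a marker lemma in the style of Krieger [12], made efficient by Linial's color reduction [15]. Using short words to identify positions in random strings appears in Jelassi et al. [11]. Lemma 1 is a quantitative relative of Wielandt's theorem on peripheral eigenvalues [25].

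## 5 Limitations

First, our polynomials have high degree, so the results leave room for large practical gaps between real and complex networks. Second, our gates are Lipschitz functions built from ramps, sinusoids, arithmetic and look-ups. We do not fit them to the exact parameterization of Mamba, and Corollary 3 trains only the readout. Third, Theorem 1 concerns outputs that are linear in the state, and does not cover a nonlinear decoder placed after the layer. Fourth, the hypothesis in [20] is informal, and Definition 1 is our reading of it. Our conditions on the input are sufficient, and we make no claim about inputs that satisfy none of them. Finally, we report no experiments.

## 6 Discussion

Real selective networks can indeed take their frequencies from the data. They do so indirectly: early layers turn the input into a clock, and the last layer synthesizes frequencies from that clock. This is why one layer fails on white noise, why one band yields all frequencies, and why low-frequency Gaussian data are no obstacle.

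The construction of Theorem 4 has two layers, selective input and output gates, and constant transitions. In the ablation of [20], a two-layer real Mamba matched its complex counterpart precisely when both $B$ and $C$ were selective, whether or not the step size was. It would be interesting to test whether trained networks contain clocks of the kinds constructed here. For data like ours and targets with fading memory, any remaining advantage of complex parameterizations must come from polynomial factors, from restrictions on the gates, or from training.

## References

[1] N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, T. Lyons. Theoretical foundations of deep selective state-space models. NeurIPS, 2024.

[2] N. Fine, H. Wilf. Uniqueness theorems for periodic functions. Proc. AMS, 1965.

[3] H. Furstenberg, H. Keynes, L. Shapiro. Prime flows in topological dynamics. Israel J. Math., 1973.

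[4] R. Gray. Oversampled sigma-delta modulation. IEEE Trans. Commun., 1987.

[5] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[6] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[7] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.

[8] G. Halász. Remarks on the remainder in Birkhoff's ergodic theorem. Acta Math. Acad. Sci. Hungar., 1976.

[9] N. Huang et al. Understanding input selectivity in Mamba. ICML, 2025.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.

[12] W. Krieger. On the subsystems of topological Markov chains. Ergodic Theory Dynam. Systems, 1982.

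[13] A. Lahoti et al. Mamba-3: Improved sequence modeling using state space principles. arXiv:2603.15569.

[14] S. Liang, Y. Song. Understanding Mamba-3 through oscillatory dynamics. arXiv:2610.13341.

[15] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[16] D. Ornstein, B. Weiss. Entropy and data compression schemes. IEEE Trans. Inf. Theory, 1993.

[17] A. Orvieto et al. Universality of linear recurrences followed by non-linear projections. ICML, 2024.

[18] P. Shields. *The Ergodic Theory of Discrete Sample Paths*. AMS, 1996.

[19] K. Petersen. On a series of cosecants related to a problem in ergodic theory. Compositio Math., 1973.

[20] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, N. Cohen. Provable benefits of complex parameterizations for structured state space models. NeurIPS, 2024. arXiv:2410.14067.

[21] B. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

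[22] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS, 2024.

[23] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.

[24] J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. Neurocomputing, 2024.

[25] H. Wielandt. Unzerlegbare, nicht negative Matrizen. Math. Z., 1950.

## A Deferred Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Setup for the Proof

We work in complex $L^2$ of the stationary distribution. For a real function $a$ with $|a|\le1$, the operator $P_a\varphi=P(a\varphi)$ is a contraction. By the Markov property,
$$
(P_a^k\varphi)(\xi(0))=\mathbb E\big[a(\xi(1))\cdots a(\xi(k))\,\varphi(\xi(k))\;\big|\;\xi(s),\ s\le0\big]. \tag{2}
$$

**Lemma 1.** *If $z=\exp(i\omega)$ and $\operatorname{dist}(\omega,\pi\mathbb Z)\ge\frac14$, then $\mathrm{Id}-zP_a$ is invertible, and its inverse has norm at most $264\tau$.*

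*Proof.* Since $\operatorname{dist}(2\omega,2\pi\mathbb Z)\ge\frac12$, some $k\in\{\tau,\tau+1\}$ satisfies $\cos(2k\omega)\le\cos\frac14\le\frac{32}{33}$.

Let $\|\varphi\|_2=1$, and put $Z=z^k\,\overline{\varphi(\xi(0))}\,\varphi(\xi(k))$, so that $\mathbb E|Z|\le1$. By (2) and the inequality $|\cos x|\le\frac34+\frac14\cos2x$,
$$
\Re\,\mathbb E\big[\bar\varphi\cdot(zP_a)^k\varphi\big]\le\mathbb E|\Re Z|\le\tfrac34+\tfrac14\Re\,\mathbb E\big[Z^2/|Z|\big],
$$
where $0/0=0$. Let $g=\varphi^2/|\varphi|$ and $\mu=|\mathbb Eg|^2$. Then $\|g\|_2=1$, and mixing gives
$$
\mathbb E\big[Z^2/|Z|\big]=z^{2k}\,\mathbb E\big[\bar g\cdot P^kg\big]=z^{2k}\mu\pm\tfrac12(1-\mu).
$$
The real part of this quantity is at most $\frac{32}{33}$. Hence $\|\varphi-(zP_a)^k\varphi\|_2\ge\frac1{132}$. Telescoping, with $k\le2\tau$, yields $\|\varphi-zP_a\varphi\|_2\ge1/(264\tau)$.

For $r<1$ the operator $\mathrm{Id}-rzP_a$ is invertible. By the last bound, its inverse stays bounded as $r\uparrow1$. The limit is therefore invertible too. ∎

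#### A.1.2 The Proof

The effect of the initial state decays exponentially, so we may work with the stationary solution of (1) on $s\in\mathbb Z$. Let $\Gamma(k)=\mathbb E[y(0)u(-k)]$ and $F(z)=\sum_{k\ge0}\Gamma(k)z^k$. The inputs are orthonormal, so Bessel's inequality and Parseval's identity give
$$
\int\big|F(\exp(i\omega))-\exp(it\omega)\big|^2\le\tfrac12 . \tag{3}
$$
Here and below, integrals are over the circle with normalized measure.

**Analytic continuation.** Consider one state coordinate $x$, with transition gate $a$, output gate $c$, and additive term $v=Bu+b$. Then $|v|\le2M^2$ and $|x|\le2M^3$. Unroll the recursion for $k$ steps and apply (2). The contribution of this coordinate to $\Gamma(k)$ is
$$
\mathbb E\big[u\,x\,P_a^kc\big]+\sum_{r=0}^{k-1}\mathbb E\big[u\,P^{k-r}(v\,P_a^rc)\big],
$$
where all factors are evaluated at the same time. For $|z|<1$, its contribution to $F(z)$ is therefore
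$$
\mathbb E\big[u\,x\,(\mathrm{Id}-zP_a)^{-1}c\big]+\mathbb E\big[u\,zP(\mathrm{Id}-zP)^{-1}\big(v\,(\mathrm{Id}-zP_a)^{-1}c\big)\big].
$$
Lemma 1 applies to both $P_a$ and $P=P_1$. By a Neumann series, both resolvents are analytic, with norm at most $528\tau$, within distance $1/(528\tau)$ of the arcs $\operatorname{dist}(\omega,\pi\mathbb Z)\ge\frac14$. So $F$ continues analytically to this neighborhood, where it is bounded by some $S=O(nM^4\tau^2)$. By Cauchy's estimate, on the arcs the $j$th derivative of $F(\exp(i\omega))$ with respect to $\omega$ is at most $S\,j!\,(1056\tau)^j$ in absolute value.

**Localization.** Let $m=\lfloor t/(3000\tau)\rfloor$. We use a standard cutoff [10]. Let $\chi$ be the indicator of $\{\operatorname{dist}(\omega,\pi\mathbb Z)\ge0.4\}$, convolved $m+1$ times with the uniform density on $[-\frac{0.1}{m+1},\frac{0.1}{m+1}]$. Then $0\le\chi\le1$, the support of $\chi$ lies inside the arcs, $\int\chi\ge\frac23$, and $|\chi^{(j)}|\le(20m)^j$ for $1\le j\le m$. Integrating by parts $m$ times and using the Leibniz rule gives
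$$
\Big|\int\chi F\exp(-it\omega)\Big|\le S\Big(\frac{1100\,\tau m}{t}\Big)^m\le S\exp(-m).
$$
For $m=0$ this is the trivial bound $S$. On the other hand, (3) and the Cauchy–Schwarz inequality give
$$
\Big|\int\chi F\exp(-it\omega)\Big|\ge\int\chi-\Big(\tfrac12\int\chi\Big)^{1/2}\ge\tfrac23-\tfrac1{\sqrt3}>\tfrac1{12}.
$$
Thus $S\ge\exp(m)/12$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Setup for the Proof

Let $\ell=\lceil2/\beta\rceil$, and let $q$ be the least prime exceeding $\max\{4\ell^2,2Q\}$. In this subsection, set
$$
G=W+2q^2\ell+2\ell,\qquad R=8H+12,\qquad V=10RG,\qquad T=100\,GRVW .
$$
Since $H\ge5$, we have $K>4\ell$ and $K>3R+1$. Call an interval of positive times *good* if all its subintervals of length $W$ are $(I,K)$-rich.

We first construct the sparse binary feature.

**Lemma 2.** *There is a series $f(s)\in\{0,1\}$, given by a fixed function of the last $6\ell$ inputs, such that on every $Q$-digital input its ones are more than $\ell$ apart, and every good interval of length $G$ contains a one.*

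*Proof.* Let $w_s=(u(s-2\ell+1),\dots,u(s))$. Call $s$ *live* if $w_s$ has no period at most $\ell$. Call $s'$ a *neighbor* of $s$ if $0<|s-s'|\le\ell$. If $w_s=w_{s'}$ for a neighbor $s'$, then $w_s$ has period $|s-s'|$. So the word of a live time differs from those of all its neighbors.

*Every rich interval contains a live time.* Suppose some rich interval contains none. Consecutive words in it have least periods $d,d'\le\ell$, and overlap in $2\ell-1\ge d+d'-1$ letters. By the Fine–Wilf theorem [2], a word of at least this length with periods $d$ and $d'$ has period $\gcd(d,d')$. The overlap contains a full period of each word, so both words have period $\gcd(d,d')$, and hence $d=d'$. The input thus has a single period $d\le\ell$ on the whole interval.

Choose $\nu\in I$ with $\|d\nu\|_{\mathbb Z}\ge\min\{\frac12,\beta d\}$. Summing a geometric series over full periods, every subinterval $J$ satisfies
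$$
|\hat u_J(\nu)|\le\frac{d}{2\|d\nu\|_{\mathbb Z}}+d\le2\ell .
$$
Since $K>4\ell$, this contradicts richness.

*Selecting markers.* Let $p_s$ be the polynomial over $\mathbb F_q$, of degree less than $2\ell$, with coefficient vector $Qw_s$. Distinct words give distinct polynomials because $q>2Q$. For live $s$, the polynomial $p_s$ agrees with that of each of its $2\ell$ neighbors at fewer than $2\ell$ points. Since $q>4\ell^2$, there is a least $x_s\in\{0,\dots,q-1\}$ at which it differs from all of them. Give $s$ the color $(x_s,p_s(x_s))$. Live neighbors then have different colors.

Order the $q^2$ colors, and call a live time a *marker* if its color is smaller than those of all its live neighbors. Markers are more than $\ell$ apart. Starting from any live time and repeatedly moving to a live neighbor of smaller color, we reach a marker within distance $q^2\ell$. Whether $s$ is a marker depends only on the inputs in $(s-4\ell,s+2\ell]$.

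Let $f(s)=1$ exactly when $s-2\ell$ is a marker. A good interval $[s_1,s_1+G)$ has a live time in $[s_1+q^2\ell,\,s_1+q^2\ell+W)$, and therefore contains a one of $f$. ∎

The first layer is the scalar recursion
$$
g(s)=(1-1/T)\,g(s-1)+f(s).
$$
For $m\in\mathbb Z$, let $\alpha_m=4Rm/T$. Put $k_m=\lfloor\nu_*/\alpha_m\rfloor$ if $\alpha_m\ge1/(2G)$, and $k_m=0$ otherwise, so that $0\le k_m\le2G$. For $p\in\{0,1\}$, define
$$
\Psi_p(g)=\sum_{m\equiv p\ (\mathrm{mod}\ 2)}\operatorname{clip}\big(4-|g-4Rm|/R\big)\,\mathrm e(k_mg).
$$
At most one summand is nonzero at any $g$. Hence $|\Psi_p|\le1$, and $\Psi_p$ is $O(G)$-Lipschitz. The second layer holds the real and imaginary parts of
$$
z_p(s)=(1-1/T)\,z_p(s-1)+\Psi_p(g(s))\,u(s),\qquad p\in\{0,1\}.
$$
We refer to $g,\Re z_0,\Im z_0,\Re z_1,\Im z_1$ as the five *signals*. Since $0\le g\le T$ and $|z_p|\le T$, each signal changes by at most $2$ per step.

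**Lemma 3.** *If $(s_0,s_0+V]$ is good, then the maximum and minimum of some signal over $[s_0,s_0+V]$ differ by at least $R$.*

*Proof.* Suppose not. Choose $m$ with $|g(s_0)-4Rm|\le2R$. Then $|g-4Rm|\le3R$ on $[s_0,s_0+V]$, so for $s\in(s_0,s_0+V]$,
$$
g(s)-g(s-1)=f(s)-\alpha_m\pm3R/T . \tag{4}
$$
Summing (4), the number of ones of $f$ in this interval is $V\alpha_m\pm2R$. By Lemma 2, this number lies between $V/G$ and $V/\ell+1$. Since $V=10RG$,
$$
\frac1{2G}\le\alpha_m\le\frac1\ell+\frac1G\le\beta .
$$
Consequently $\nu:=k_m\alpha_m$ belongs to $I$.

Multiply (4) by $k_m$ and sum from $s_0+1$ to $s$. The terms $k_mf$ are integers, so
$$
\mathrm e(k_mg(s))=\zeta\,\mathrm e(-\nu s)\pm12\pi GRV/T,
$$
where $|\zeta|=1$ and $\zeta$ does not depend on $s$. For $p\equiv m \pmod 2$, the left-hand side equals $\Psi_p(g(s))$. By assumption, any two values of $z_p$ on $[s_0,s_0+V]$ differ by at most $\sqrt2R$. Therefore
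$$
z_p(s)-z_p(s-1)=\zeta\,\mathrm e(-\nu s)u(s)-z_p(s_0)/T\pm40GRV/T,
$$
and the error term equals $0.4/W$.

Let $J,J'\subset(s_0,s_0+W]$ be intervals of equal length. Sum the last identity over each of them and subtract. The terms $z_p(s_0)/T$ cancel, which leaves
$$
|\hat u_J(\nu)-\hat u_{J'}(\nu)|\le2\sqrt2R+0.8<K .
$$
This contradicts the richness of $(s_0,s_0+W]$. ∎

#### A.2.2 The Proof

Let $k=(\sigma,p)$ range over the ten pairs of a signal $\sigma$ and a bit $p$. Define
$$
d_k(s)=\operatorname{dist}\big(\sigma(s),\,R\mathbb Z+pR/2\big),\qquad a_k(s)=\operatorname{clip}(d_k(s)-1).
$$
For each $k$, the third layer holds the timer $\theta_{k,0}$ and the phases $\theta_{k,1},\dots,\theta_{k,n}$ of Lemma 5, with gate $a_k$ and bound $U=V+2$. The fourth layer is that of Lemma 4, with
$$
\psi_{k,j}=\mathrm e(\theta_{k,j}),\qquad v_k=\operatorname{clip}(d_k-2H-2)\,\operatorname{clip}(V+2-\theta_{k,0}),\qquad w_k=\frac{v_k}{\max\{1,\sum_{k'}v_{k'}\}} .
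$$
We verify the two conditions of Lemma 4 at time $s$.

Suppose $w_k(s)>0$. Then $\theta_{k,0}(s)\le V+2$ and $d_k(s)>2H+2$. Signals move by at most $2$ per step, so $a_k=1$ throughout the last $H$ steps. Lemma 5 then gives condition (5).

It remains to show that some $v_k(s)$ equals one, which implies $\sum_kw_k(s)=1$. We claim that for some signal, both timers are at most $V+1$ at time $s$. If $s\le V$, this holds for every signal. If $s>V$, Lemma 3 gives a signal whose values over $[s-V,s]$ span an interval of length at least $R$. Since its steps are at most $2$, it passes within distance $1$ of both $R\mathbb Z$ and $R\mathbb Z+R/2$. At such a passage the corresponding gate vanishes and the timer is reset to $1$. This proves the claim.

The two distances $d_k(s)$ of this signal sum to $R/2=4H+6$. One of them is thus at least $2H+3$, and its $v_k(s)$ equals one.

Only goodness of the last $V$ steps was used. The dimension is $1+4+10(n+1)+20n=30n+15$. Any bounded function of $Q$-digital inputs is $O(Q)$-Lipschitz, and the other factors in the gates are explicit, so the magnitude is as stated. ∎

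### A.3 Proof of Theorem 3

Extend the process to a two-sided stationary process $\tilde u$. Let $R_\kappa$ be the least $m\ge1$ such that $(\tilde u(m+1),\dots,\tilde u(m+\kappa))=(\tilde u(1),\dots,\tilde u(\kappa))$. The recurrence-time theorem ([16]; see also [18, Section II.5]) states that $\kappa^{-1}\ln R_\kappa\to h$ almost surely, with $h$ measured in nats. Choose $\kappa_0\ge1$ such that $\Pr[R_\kappa\le\exp(h\kappa/2)]\le\delta/6$ for all $\kappa\ge\kappa_0$. Set
$$
p=\frac{\delta}{3H},\qquad V=\Big\lceil\frac{2\ln(3/\delta)}p\Big\rceil,\qquad \kappa=\max\Big\{\kappa_0,\Big\lceil\frac{2\ln V}h\Big\rceil\Big\}.
$$

Consider the length-$\kappa$ words of $\tilde u$ ending at the $V$ times in $(s-V,s]$. Those that do not recur within the following $V$ steps are pairwise distinct. The expected number of the others is at most $\delta V/6$. By Markov's inequality, there are at least $V/2$ distinct words with probability at least $1-\delta/3$.

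Form a dictionary by including each possible word independently with probability $p$. Call a time a *hit* if the word ending there is in the dictionary. A hit occurs in $(s-H,s]$ with probability at most $Hp=\delta/3$. No hit occurs in $(s-V,s]$ with probability at most $\delta/3+\exp(-pV/2)\le2\delta/3$. Hence, for some fixed dictionary, with probability at least $1-\delta$ there is a hit in $(s-V,s]$ and none in $(s-H,s]$. By stationarity, the same dictionary works for all $s$.

The first layer is that of Lemma 5 with $U=V+\kappa$. Its gate is $a(s)=0$ if the last $\kappa$ inputs form a dictionary word, and $a(s)=1$ otherwise. The second layer is that of Lemma 4 with one bank, $w_1=1$ and $\psi_{1,j}=\mathrm e(\theta_j)$.

From time $\kappa$ onward, the network sees the words of $\tilde u$. So on the above event, for $s\ge H+\kappa$, we have $a=1$ on $(s-H,s]$. We also have $\theta_0(s)\le U$: either $s\le U$, or the hit in $(s-V,s]$ resets the timer. Lemmas 4 and 5 complete the proof. ∎

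### A.4 Proof of Theorem 4

The first layer holds $g=T(\alpha-\gamma)$, which satisfies $g(0)=0$ and
$$
g(s)=(1-1/T)\,g(s-1)+f(u(s))-\gamma .
$$
For $m\in\mathbb Z$ and $1\le j\le n$, let $k_{m,j}$ minimize $\|km/(DN)-\nu_j\|_{\mathbb Z}$ over $k\in\{0,\dots,N\}$. The second layer is that of Lemma 4 with two banks $p\in\{0,1\}$, and
$$
\psi_{p,j}=\sum_{m\equiv p\ (\mathrm{mod}\ 2)}\operatorname{clip}\big(6-6|DN\alpha-m|\big)\,\mathrm e(-k_{m,j}T\alpha),\qquad
w_p=\sum_{m\equiv p\ (\mathrm{mod}\ 2)}\operatorname{clip}\big(2-3|DN\alpha-m|\big).
$$
Each sum has at most one nonzero term, and $w_0+w_1=1$. The dimension and magnitude are as stated. It remains to verify (5).

Suppose $w_p(s)>0$, so that $|DN\alpha(s)-m|<\frac23$ for some $m\equiv p$. The average $\alpha$ moves by at most $1/T$ per step. Hence $|DN\alpha(s')-m|<\frac56$ for all nonnegative $s'\in[s-H,s]$, and at these times $\psi_{p,j}=\mathrm e(-kT\alpha)$ with $k=k_{m,j}$. Now
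$$
T\alpha(s')-T\alpha(s'-1)=f(u(s'))-\alpha(s'-1),
$$
and $f(u(s'))$ is an integer for positive $s'\in(s-H,s]$. For $r\le\min\{H,s-1\}$, it follows that
$$
\psi_{p,j}(s)\,\overline{\psi_{p,j}(s-r)}=\mathrm e\Big(\sum_{s'=s-r}^{s-1}k\,\alpha(s')\Big).
$$

By Dirichlet's approximation theorem, there is a reduced fraction $l/q$ with $q\le N$ and $|q\alpha(s)-l|<1/N$. Non-resonance forces $q\ge D$. Some $k'\in\{0,\dots,q-1\}$ satisfies $\|k'l/q-\nu_j\|_{\mathbb Z}\le1/(2q)$, and therefore $\|k'\alpha(s)-\nu_j\|_{\mathbb Z}\le3/(2D)$.

Replacing any of the above $\alpha(s')$ by $m/(DN)$, or conversely, changes a multiple of order at most $N$ by at most $1/D$. By the minimality of $k$,
$$
\|k\alpha(s')-\nu_j\|_{\mathbb Z}\le\frac3{2D}+\frac1D+\frac1D<\frac4D .
$$
The left-hand side of (5) is thus at most $8\pi r/D\le r\epsilon/(2t^2)$. ∎

### A.5 Proofs of Corollaries 1 and 2

For integers $l$ and $q\ge1$ we have $|l^2+lq-q^2|\ge1$, which gives $|\gamma-l/q|\ge1/(3q^2)$. So if $N\ge6D^2$, every number within $1/(6D^2)$ of $\gamma$ is non-resonant.

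**Corollary 1.** Let $f$ rise linearly from $0$ to $1$ over an interval of length $\delta/H$, and be constant on either side. Place the interval so that $\mathbb Ef(u(s))=\gamma$. The Gaussian density is below $\frac12$, so some input among the last $H$ falls in this interval with probability at most $\delta/2$.

Let $c(r)$ be the autocovariance of the input. Parseval's identity gives $\sum_{r\in\mathbb Z}c(r)^2\le S$. Expanding $f$ in Hermite polynomials gives $|\operatorname{Cov}(f(u(s)),f(u(s+r)))|\le|c(r)|/4$. The difference $\alpha(s)-\gamma$ is a weighted sum of the centered variables $f(u(s'))-\gamma$. Its weights have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $T^{-1/2}$. By the Cauchy–Schwarz inequality, its variance is at most $\frac14\sqrt{S/T}$. Chebyshev's inequality then yields
$$
\Pr\big[|\alpha(s)-\gamma|>1/(6D^2)\big]\le9D^4\sqrt{S/T}\le\delta/2
$$
for $N=\lceil324D^8S/\delta^2\rceil$. ∎

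**Corollary 2.** Let $\eta=\delta/(4H)$. Let $f$ have period $2\sigma$, vanish on $[0,(1-\eta)\sigma]$, equal one on $[\sigma,(2-\eta)\sigma]$, and be linear on the two remaining pieces. Modulo $2\sigma$, a Gaussian of variance $\sigma^2$ has density within $2\%$ of uniform, since $2\sum_{k\ge1}\exp(-\pi^2k^2/2)<0.02$. So the variables $f(u(s))$ are independent, take each of the values $0$ and $1$ with probability at least $\frac13$, and are non-integer with probability at most $\delta/(2H)$. For i.i.d. signs, $f=\operatorname{clip}$ has the same properties.

Let $N\ge6D^2$ and $m=\lfloor N/D\rfloor$. If $s\le m$, then $|\alpha(s)-\gamma|\le m/T\le1/(6D^2)$, so $\alpha(s)$ is non-resonant.

If $s>m$, then $T\alpha(s)$ is a constant plus the independent terms $(1-1/T)^rf(u(s-r))$. At least $m$ of these have weight at least $\frac12$. Each such term lies in any given interval of length $\frac14$ with probability at most $\frac23$. The Kolmogorov–Rogozin inequality [21] states that a sum of independent variables, $m$ of which have this property, lies in any such interval with probability $O(m^{-1/2})$.

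The values of $T\alpha$ with $\alpha\in[0,1]$ resonant are covered by $D^2$ intervals of length $2T/N=12HD$. Resonance therefore has probability $O(HD^3/\sqrt m)$. This is at most $\delta/2$ for a suitable $N=O(H^2D^7/\delta^2)$. ∎

### A.6 Proof of Corollary 3

We adapt the Fourier construction of [20] so that it controls all lags. Let $\Phi$ be the impulse response of $\phi$. Set $\eta=\epsilon/4$ and $\rho=\eta^{1/t}$. Then $\rho\le1-1/t$, because $(1-1/t)^t\ge\frac14$. For $0\le j<t$, put
$$
c^*_j=\frac1t\sum_{r=0}^{t-1}\Phi(r)\rho^{-r}\,\mathrm e(-jr/t).
$$
Then $\sum_j|c_j^*|\le1/\eta$, and for all $r\ge0$,
$$
\sum_jc^*_j\big(\rho\,\mathrm e(j/t)\big)^r=\eta^{\lfloor r/t\rfloor}\,\Phi(r\bmod t).
$$
This series is within $\ell_1$ distance $\eta/(1-\eta)\le\epsilon/3$ of $\Phi$.

Apply any of the constructions, with accuracy $\epsilon^2/8$, to the target with $A_{jj}=\rho\,\mathrm e(j/t)$, $B_j=1$ and $C=\eta\,\mathbf c^*$. Divide the output by $\eta$. The total error is at most $\epsilon/2+\epsilon/3$. The output has the form $\Re\sum_jc_jX_j(s)$ with $\mathbf c=\mathbf c^*$, where the features $X_j=\sum_kw_k\psi_{k,j}x_{k,j}$ do not depend on $\phi$.

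For inputs in $[-1,1]$ we have $|X_j|\le t$. The loss is therefore a convex quadratic in $\mathbf c\in\mathbb C^t\cong\mathbb R^{2t}$, with a $2t^3$-Lipschitz gradient. Its value at $\mathbf c^*$ is at most $\epsilon^2+\delta(5t/\epsilon)^2=2\epsilon^2$. By the standard bound for gradient descent on smooth convex functions, after $k$ iterations the loss exceeds its value at $\mathbf c^*$ by at most $t^3\|\mathbf c^*\|_2^2/k\le16t^3/(\epsilon^2k)$. ∎

## B Auxiliary Lemmas

In Lemmas 4 and 5, the symbols $\rho_j,\nu_j,B_j,C_j$ refer to the gates of the target.

**Lemma 4.** *Let $k$ range over a finite set of banks. Let $\psi_{k,j}(s)\in\mathbb C$ and $w_k(s)\ge0$ be gates with $|\psi_{k,j}|\le1$ and $\sum_kw_k\le1$. Consider the real layer, of dimension $2n$ per bank, that holds the real and imaginary parts of*
$$
x_{k,j}(s)=\rho_j(s)\,x_{k,j}(s-1)+\overline{\psi_{k,j}(s)}\,B_j(s)\,u(s),
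$$
*and outputs $y=\Re\sum_{k,j}w_kC_j\psi_{k,j}x_{k,j}$. Suppose that $\sum_kw_k(s)=1$, and that*
$$
\Big|\psi_{k,j}(s)\,\overline{\psi_{k,j}(s-r)}-\mathrm e\Big(\sum_{s'=s-r+1}^s\nu_j(s')\Big)\Big|\le\frac{r\epsilon}{2t^2} \tag{5}
$$
*for all $k$ with $w_k(s)>0$, all $j$, and all $0\le r\le\min\{H,s-1\}$. Then the layer $\epsilon$-approximates the target at time $s$.*

*Proof.* At lag $r$, both impulse responses have the form
$$
\Re\sum_{k,j}w_k(s)\,C_j(s)\,B_j(s-r)\Big(\prod_{s'=s-r+1}^s\rho_j(s')\Big)\zeta_{k,j}.
$$
Here $\zeta_{k,j}$ is the first term in (5) for the real layer, and the second term for the target. Their $\ell_1$ distance is therefore at most
$$
\sum_{r\ge0}\big(1-\tfrac1t\big)^r\frac{r\epsilon}{2t^2}+2\sum_{r>H}\big(1-\tfrac1t\big)^r\le\frac\epsilon2+2t\exp(-H/t)\le\epsilon. \qquad\blacksquare
$$

**Lemma 5.** *Let $a(s)\in[0,1]$ be a gate, let $U\ge1$, and put $T'=\lceil4\pi t^2U/\epsilon\rceil$. With the convention $\nu_0\equiv1$, consider the real states*
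$$
\theta_j(s)=(1-1/T')\,a(s)\,\theta_j(s-1)+\nu_j(s),\qquad j=0,\dots,n .
$$
*If $\theta_0(s)\le U$ and $a(s')=1$ for all positive $s'\in(s-H,s]$, then $\psi_j=\mathrm e(\theta_j)$ satisfies (5) for $1\le j\le n$.*

*Proof.* By induction, $0\le\theta_j\le\theta_0\le T'$ at all times. At a step with $a(s')=1$,
$$
\theta_j(s')-\theta_j(s'-1)=\nu_j(s')-\theta_j(s'-1)/T'.
$$
In particular, $\theta_0$ does not decrease over the last $H$ steps, so all states are at most $U$ during them. Each of these increments thus equals $\nu_j(s')\pm U/T'$. The left-hand side of (5) is at most $2\pi rU/T'\le r\epsilon/(2t^2)$. ∎

**Lemma 6.** *On $Q$-digital inputs, a real network of window $\kappa$ and magnitude $M$ can be simulated exactly by one of window one and magnitude $O(M(4Q)^\kappa)$, using one additional layer of dimension one.*

*Proof.* Prepend the layer $v(s)=v(s-1)/(4Q)+u(s)$, which satisfies $|v|\le\frac43$. If the most recent difference between two input histories is at lag $r<\kappa$, then their states differ by at least
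$$
(4Q)^{-r}\Big(\frac1Q-\frac{8/3}{4Q}\Big)\ge(4Q)^{-\kappa}.
$$
The last $\kappa$ inputs are therefore a $2(4Q)^\kappa$-Lipschitz function of the attainable values of $v$. Compose the gates with this function. Then extend them to all arguments by Lipschitz extension, followed by truncation to their original ranges. ∎
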